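# Optimal Delay Tolerance for Distributed Accelerated Proximal Optimization with Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study composite convex finite sums whose $n$ components are split at random into disjoint shards on $p$ workers. The main theorem for the asynchronous accelerated method Async-AcPSVRG states a complexity of order $\sqrt{n\tau\kappa}$, where $\tau$ is the delay and $\kappa$ is the condition number or the inverse relative accuracy. We give a method that evaluates only $\tilde O(n+\sqrt{n\kappa})$ gradients, as the best serial methods do, and finishes in time $\tilde O\big((n+\sqrt{n\kappa}+\sqrt{p\tau\kappa})/p\big)$ for $\tau\le n$. More generally, with $b\le n/p$ gradient evaluations per worker and round, it uses $\tilde O\big(\sqrt{\kappa/b}+(n+\sqrt{n\kappa})/(pb)\big)$ rounds. A lower bound for all randomized algorithms shows that the work, the rounds and the time are simultaneously optimal up to logarithmic factors. Linear speedup therefore persists up to delay $n/p$, compared with $\sqrt n$ for mini-batch acceleration. We assume no sparsity, Hessian similarity or data replication.

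## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}F(x)=h(x)+f(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

Each $f_i$ is convex and $L$-smooth. The convex regularizer $h$ is accessed through

$$\mathrm{Prox}_{\eta,h}(y)=\operatorname{argmin}_x\Big\{h(x)+\frac1{2\eta}\|x-y\|^2\Big\}.$$

Let $D$ bound the distance from the starting point to a minimizer $x^*$. For a target accuracy $\varepsilon$, we write $\kappa=LD^2/\varepsilon$ in the convex case and $\kappa=L/\mu$ when $F$ is $\mu$-strongly convex. We assume $\kappa\ge1$. The notation $\tilde O$ hides powers of logarithms of $n$, $d$, $\kappa$, the inverse relative accuracy and the inverse failure probability.

On one machine, the gradient complexity of (1) is $\tilde\Theta(n+\sqrt{n\kappa})$ [2, 14, 18]. On $p$ machines, information also takes time to travel. If a message takes as long as $K$ gradient evaluations, the system can perform $\tau=pK$ evaluations while it is in transit. An asynchronous method that keeps every worker busy then applies updates whose delay is of order $\tau$.

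The manuscript [1] considers a master and $p$ workers with disjoint data. Its main result, Theorem 6.2 there, states that $S$ epochs of Async-AcPSVRG give error

$$O\Big(\frac{F(x^0)-F(x^*)}{S^2}+\frac{\tau LD^2}{m_1S^2}\Big),\tag{2}$$

where $m_1$ is the length of the first epoch. It also states a linear rate under strong convexity. In the convex case, [1] deduces a speedup of $\sqrt p$.

We determine the optimal dependence on the delay for randomly partitioned data. Our error bound has neither the first term of (2) nor the factor $\tau$. The delay affects only the duration of an epoch, and the resulting running time is optimal up to logarithmic factors.

## 2 Backgrounds

Earlier work deals with delay in three ways.

- **Stale gradients.** This approach is taken in [1], by Fang, Huang and Lin [6], and by Zhou, So and Cheng [20]. The last two let every processor sample the whole data set.
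- **Mini-batches.** Katyusha [2] has linear speedup for batches of size up to $\sqrt n$, but needs about $\sqrt\kappa$ communication rounds.
- **Local steps.** DASVRG, due to Lee, Lin, Ma and Yang [11], uses $\tilde O(1+\sqrt{p\kappa/n})$ rounds, each costing up to a full pass. It stores additional samples on the workers. Jin, Karmarkar, Sidford and Wang [9] show that one set of samples can serve all the subproblems of such a method.

The table compares these bounds for dense data, $\kappa\ge n$ and $p\le\tau\le n$, without logarithmic factors.

| Method | Gradient evaluations | $p\times$ running time |
|---|---|---|
| [1] as stated, second term of (2), epochs of length $n$ | $\sqrt{n\tau\kappa}$ | $\sqrt{n\tau\kappa}$ |
| [6], strongly convex | $\tau\sqrt{n\kappa}$ | $\tau\sqrt{n\kappa}$ |
| [20], strongly convex, $h=0$ | $\sqrt{n\tau\kappa}$ | $\sqrt{n\tau\kappa}$ |
| [2], batch size $\min\{\tau,\sqrt n\}$ | $\sqrt{n\kappa}$ | $\sqrt{n\kappa}+\tau\sqrt\kappa$ |
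| [11], with the sample reuse of [9] | $\sqrt{pn\kappa}$ | $\sqrt{pn\kappa}$ |
| **This paper, upper and lower bound** | $\sqrt{n\kappa}$ | $\sqrt{n\kappa}+\sqrt{p\tau\kappa}$ |

For example, at $p=n^{1/3}$ and $\tau=n^{2/3}$, our time bound improves on every earlier row by a factor of at least $n^{1/6}$.

Intermittent communication has also been studied when all workers draw fresh samples from one population. Woodworth, Bullins, Shamir and Srebro [17] settle the case of bounded variance. Novoselov, Dorn, Dvinskikh and Gasnikov [12] show that sample reuse makes local steps useful under interpolation. Problem (1) assumes neither condition, and here each worker is confined to a fixed shard.

## 3 Our Approaches

Our contributions are the following.

1. We give a method for composite problems that attains the serial gradient complexity in $\tilde O(\sqrt{\kappa/b}+(n+\sqrt{n\kappa})/(pb))$ rounds, for every local budget $b$.
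2. We introduce a coupling of mini-batches with a fixed random partition. The batches are independent and uniform, yet each has a large uniform subsample on a single worker. This allows optimal work and optimal rounds together without moving data.
3. We prove a lower bound for arbitrary randomized algorithms that matches up to logarithmic factors. It identifies $\tau\approx n/p$ as the limit of linear speedup when $\kappa\ge n$.

Several ingredients come from earlier work. Wang, Wang and Srebro [15] solve mini-batch proximal subproblems by distributed SVRG and analyze them through stability. Variance-reduced and accelerated relatives appear in [16] and [5]. Our momentum follows Katyusha [2], our snapshot weights follow Varag [10], and our outermost loop is an accelerated proximal point method [7]. Reusing samples after perturbing an accurate solution is the idea of [9]. We implement it by the random rounding of Saks and Zhou [13].

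## 4 Algorithm Overview

We first describe a serial scheme, AcBP (accelerated batch proximal method), that the distributed method uses at two levels. Write

$$f_I=\frac1{|I|}\sum_{i\in I}f_i,\qquad \mathrm{PG}(x)=\mathrm{Prox}_{1/L,h}\big(x-\nabla f(x)/L\big).$$

We use the standard inequality

$$F(\mathrm{PG}(x))\le F(v)+\tfrac L2\big(\|x-v\|^2-\|\mathrm{PG}(x)-v\|^2\big)\qquad\text{for all }x,v.\tag{3}$$

For $\zeta>0$, let $Q_\zeta(x)$ be the nearest point to $x$ in a cubic grid of side $2\zeta/\sqrt d$ with a uniformly random shift. Considering each coordinate separately gives, for a common shift,

$$\mathbb EQ_\zeta(x)=x,\qquad\|Q_\zeta(x)-x\|\le\zeta,\qquad\mathbb P\big(Q_\zeta(x)\ne Q_\zeta(x')\big)\le\frac{d\|x-x'\|}{2\zeta}.\tag{4}$$

**Algorithm 1: AcBP**

*Input:* $h$, $x^0$, a radius $D$, and positive integers $\nu\le n$, $M$, $S$, $B$ with $\nu/M\le B\le n$.

*Parameters:* $s_0=\lceil4\ln n\rceil$, $T=M(s_0+S)$, $\zeta=D/(3\sqrt{nT^3})$, and

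$$\rho=\frac1{2M},\qquad\beta_s=\frac4{M(8+\max\{s,0\})},\qquad\lambda_s=\frac{24LM^2}{\nu}\Big(\frac43\Big)^{\max\{-s,0\}}.$$

1. Set $\tilde x=z=\mathrm{PG}(x^0)$.
2. For each epoch $s=1-s_0,\dots,S$, perform steps 3–5.
3. Compute $\nabla f(\tilde x)$, and set $x_0=\tilde x$ and $z_0=z$.
4. For $k=0,\dots,M-1$, draw a fresh uniform $B$-subset $I\subseteq[n]$ and a fresh grid shift, and set
$$y_k=\beta_sz_k+\rho\tilde x+(1-\beta_s-\rho)x_k,$$
$$u_{k+1}=\operatorname{argmin}_x\Big\{f_I(x)+\langle\nabla f(\tilde x)-\nabla f_I(\tilde x),x\rangle+h(x)+\frac{\lambda_s}2\|x-y_k\|^2\Big\},\tag{5}$$
$$x_{k+1}=Q_\zeta(u_{k+1}),\qquad z_{k+1}=z_k+(x_{k+1}-y_k)/\beta_s.$$
5. With $W_s=1+(\beta_s+\rho)(M-1)$, set $z=z_M$ and
$$\tilde x=\frac1{W_s}\Big(x_M+(\beta_s+\rho)\sum_{k=1}^{M-1}x_k\Big).$$

*Output:* $\mathrm{PG}(\tilde x)$.

We call a run *exact* if (5) is solved exactly. By (4), a sufficiently accurate solver usually produces the same rounded iterates as the exact run. Those iterates do not depend on the samples used by the solver.

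## 5 Distributed Algorithms

There are $p\ge2$ workers. Worker $l$ stores the components in $\Omega_l$, where $\Omega_1,\dots,\Omega_p$ partition $[n]$ into sets of size $m=n/p$. An oracle call returns the value and gradient of one local component.

In a *round*, the master sends a message to each worker, which makes at most $K$ adaptive oracle calls and replies. Put

$$b=\min\{K,m\}.$$

Our messages contain $O(1)$ vectors, together with indices that can be derived from a shared seed. Arithmetic and proximal mappings of $h$ are not charged.

### 5.1 Synchronous Accelerated Method

Fix $\nu\le n$, $S\ge1$ and $\delta\in(0,\frac12]$. Let $\Lambda=\lceil C_0\ln(dnS/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant. In particular, $\Lambda\ge s_0+10$. Define

$$M=\Big\lceil70\Lambda^3\max\Big\{1,\sqrt{\frac\nu b},\frac\nu{pb}\Big\}\Big\rceil,\quad B=\Big\lceil\frac\nu M\Big\rceil,\quad t=\Big\lceil\frac{7\nu}{M^2}\Big\rceil,\quad a=\Lambda(t-1),\tag{6}$$

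and $T_1=\Lambda M(s_0+10)\le M\Lambda^2$.

The next procedure prepares $T_1$ batches and a list of $a$ samples from each. It works on abstract labels and assigns data to them only at the end. The *leader* of step $k$ is the worker $l\equiv k\pmod p$.

**Algorithm 2: Placement**

1. Draw independent uniform $B$-subsets $I_1,\dots,I_{T_1}$ of $[n]$. If $a=0$, skip steps 2 and 3.
2. Give each label $i$ an independent uniform number $\chi(i)\in[5\Lambda^2]$. Let $C_k$ consist of those $i\in I_k$ for which $I_k$ is the $\chi(i)$-th batch containing $i$. The sets $C_k$ are disjoint.
3. For each $k$ with $|C_k|\ge a$, draw a list of length $a$ as follows. Let $U$ be the set of its entries so far. With probability $|U|/B$, append a uniform element of $U$. Otherwise append a uniform element of $C_k\setminus U$. Then declare failure if some $|C_k|<a$ or some label belongs to more than $5\Lambda^2$ batches.
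4. Put the entries of list $k$ in the cell $P_l$ of its leader. Distribute the remaining labels uniformly so that all $p$ cells have size $m$. Declare failure if some $|I_k\cap P_l|>2\Lambda b$.
5. Choose uniformly a permutation $\pi$ with $\pi(P_l)=\Omega_l$ for all $l$. Return the images of the batches and lists under $\pi$.

**Algorithm 3: Dist-AcBP**

- *Outer level.* Run AcBP with parameters $\nu,S$, one step per epoch, and batch size $n$. Each subproblem has the form
$$\min_xF(x)+\tfrac\lambda2\|x-y\|^2,\qquad\lambda\ge24L/\nu.\tag{7}$$
Use the output of the middle level in place of its solution.
- *Middle level.* Call Placement. Starting from $y$, perform $\Lambda$ successive runs of AcBP with regularizer $h+\frac\lambda2\|\cdot-y\|^2$, parameters $\nu,M,B$, and $10$ in place of $S$. Run $j$ has radius $3D\,2^{-(j-1)/2}$. The $T_1$ steps of these runs use the prepared batches, and their subproblems are passed to the inner level.
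- *Inner level.* Treat $f_I$ as the smooth part of (5) and the rest as the regularizer. Take one proximal gradient step of size $1/L$ from $y_k$. Then run $\Lambda$ stages of Prox-SVRG [19], each of $t$ steps of size $1/(40L)$. The leader performs these steps with the prepared list.

A Prox-SVRG stage starts at a point $w$, takes proximal steps with estimates $\nabla f_i(x)-\nabla f_i(w)+\nabla f_I(w)$, and returns the average iterate. Its first step needs no sample, so $a$ samples suffice. All full and batch gradients are summed by the workers that own the components. If Placement fails, the method stops and returns $\mathrm{PG}(x^0)$.

### 5.2 Asynchronous Execution

With variable computation and message times, each node acts as soon as its required inputs arrive. The iterates are then those of Section 5.1, whatever the timing. Delays may be adversarial and may depend on the sampled data. The leader's $t$ steps incur a single message round trip.

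## 6 Convergence Analysis

**Assumption 1 (Lipschitz Gradient).** Each $f_i$ has an $L$-Lipschitz gradient on $\mathbb R^d$.

**Assumption 2 (Convexity).** Each $f_i$ is convex. The function $h$ is proper, lower semicontinuous and convex, with closed domain. The objective $F$ has a minimizer $x^*$ and is $\mu$-strongly convex for some $\mu\ge0$.

**Assumption 3 (Random Partition).** The partition is drawn once, uniformly and independently of the functions.

**Assumption 4 (Bounded Delay).** An oracle call takes at most one time unit, and a message takes at most $K$ units. We write $\tau=pK$.

Assumption 4 is used only to convert rounds into time.

**Lemma 6.1.** *Let Assumptions 1–2 hold. Allow $h$ and $x^0$ to be random, independently of the batches and shifts, with $\mathbb E\|x^0-x^*\|^2\le D^2$. The output $\hat x$ of an exact run of AcBP satisfies*

$$\mathbb E[F(\hat x)-F(x^*)]\le\frac{600LD^2}{\nu S^2}.$$

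*Moreover, $\mathbb E\|y_k-u_{k+1}\|^2\le9D^2$ at every step.*

The proof is in Section 9.

**Lemma 6.2.** *Under Assumption 3, Placement is well defined and has the following properties.*

*(i) It fails with probability at most $(n+T_1+pT_1)e^{-\Lambda/4}$.*

*(ii) Define $\pi$ to be a fresh uniform permutation on failure. Then $\pi$ is uniform and independent of everything drawn in steps 1–4.*

*(iii) Let $\mathcal E_k$ be the event that $|C_k|\ge a$ and no label belongs to more than $5\Lambda^2$ batches. For $a=0$, let it be the sure event. Given all the batches and $\mathcal E_k$, the entries of list $k$ are independent and uniform on $I_k$.*

*Proof.* (i) A binomial or hypergeometric variable $X$ with mean at most $\omega$ satisfies $\mathbb Ee^X\le e^{(e-1)\omega}$ [8]. Hence

$$\mathbb P(X\ge2\omega+\Lambda)\le e^{-\Lambda}.\tag{8}$$

Suppose first that $a>0$. Then $\Lambda\le a\le7\Lambda\nu/M^2$, so $M^2\le7\nu$. Since $M\ge70$, this gives $M\le\nu$ and $MB\le2n$. The number of batches containing a given label is therefore binomial with mean at most $2\Lambda^2$. By (8), it exceeds $5\Lambda^2$ with probability at most $e^{-\Lambda}$.

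Fix batches for which no label exceeds this bound. Each element of $I_k$ then belongs to $C_k$ independently with probability $1/(5\Lambda^2)$. As $M\ge70\Lambda^3$,

$$\mathbb E|C_k|\ge\frac{\nu}{5\Lambda^2M}\ge\frac{14\Lambda\nu}{M^2}\ge2a.$$

The lower Chernoff bound gives $\mathbb P(|C_k|<a)\le e^{-a/4}\le e^{-\Lambda/4}$.

Now let $a\ge0$ be arbitrary. Different lists share no label, and the number of labels they put in one cell is at most

$$a\Big\lceil\frac{T_1}p\Big\rceil\le\frac{7\Lambda\nu}{M^2}+\frac{7\Lambda^3\nu}{Mp}\le\frac b2\le\frac m2.\tag{9}$$

Thus step 4 is feasible, and at least $n/2$ labels remain to be distributed. The number of those that fall in $I_k\cap P_l$ is hypergeometric with mean at most $2B/p\le b/35+1$. By (8), except with probability $e^{-\Lambda}$,

$$|I_k\cap P_l|\le b/2+2b/35+2+\Lambda\le2\Lambda b.$$

A union bound proves (i).

(ii) Fix the outcome of steps 1–4. A uniform partition $(\Omega_l)$, followed by uniform bijections $P_l\to\Omega_l$, gives a uniform permutation. So the conditional law of $\pi$ is always uniform.

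(iii) We use the sampling argument of [11, Lemma 1]. Given also its size, $C_k$ is a uniform subset of $I_k$. A prefix of the list has the same probability under every subset of that size containing its entries. Given the prefix, a new element is therefore uniform on $I_k\setminus U$. Each element of $I_k$, old or new, is consequently appended with probability $1/B$. ∎

We can now state the main result.

**Theorem 6.3.** *Let Assumptions 1–3 hold and $\|x^0-x^*\|\le D$. There is an event $\mathcal G$ of probability at least $1-\delta$ such that the output of Dist-AcBP satisfies*

$$\mathbb E\big[(F(\hat x)-F(x^*))\mathbf 1_{\mathcal G}\big]\le\frac{600LD^2}{\nu S^2}.\tag{10}$$

*Each of its $S+\lceil4\ln n\rceil$ outer epochs uses $O(\Lambda^6n)$ oracle calls and*

$$O\Big(\Lambda^7\Big(\sqrt{\frac\nu b}+\frac n{pb}\Big)\Big)\quad\text{rounds}.\tag{11}$$

*If $\mu>0$, take $S=\lceil50\sqrt{L/(\mu\nu)}\rceil$ and perform $r$ successive runs on the same partition. Give run $j$ radius $D2^{-(j-1)/2}$ and failure parameter $\delta/r$. Then, for an event $\mathcal G$ of probability at least $1-\delta$,*

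$$\mathbb E\big[(F(\hat x)-F(x^*))\mathbf 1_{\mathcal G}\big]\le2^{-r}\mu D^2.\tag{12}$$

*Proof.* **Cost.** One outer epoch requires $O(\Lambda^2)$ full gradients, each taking $\lceil m/b\rceil$ rounds. It also contains $T_1\le M\Lambda^2$ inner solves. Each needs $\Lambda+2$ batch gradients, which take at most $2\Lambda$ rounds apiece by step 4 of Placement. Each also needs $\Lambda$ stages on its leader. A stage fits in one round, since $2(t-1)\le b$ by (9).

The total is $O(M\Lambda^4+\Lambda^2m/b)$ rounds, which gives (11). Since $M\le71\Lambda^3n$, the number of calls is

$$O\big(\Lambda^2n+T_1(\Lambda B+a)\big)=O(\Lambda^6n).$$

**The exact runs.** Consider the exact outer run with the same outer shifts as the algorithm. It depends only on those shifts, so it is independent of the partition.

Fix one of its subproblems (7), with centre $y$ and solution $u$. Lemma 6.1 gives $\mathbb E\|y-u\|^2\le9D^2$. Feed this $y$ to the middle level, with the placement and shifts allotted to this outer step, and solve every batch subproblem exactly. For this auxiliary run, continue even if Placement fails.

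By Lemma 6.2(ii), the batches $\pi(I_k)$ are independent, uniform, and independent of $y$. Problem (7) is $(24L/\nu)$-strongly convex. Hence Lemma 6.1 shows that a middle run with valid radius $D'$ ends at mean squared distance at most

$$\frac{2\nu}{24L}\cdot\frac{600LD'^2}{100\nu}=\frac{D'^2}2$$

from $u$. By induction, all the prescribed radii are valid, and the final point $\bar u$ satisfies

$$\mathbb E\|\bar u-u\|^2\le9D^22^{-\Lambda}.\tag{13}$$

**The inner solver.** Xiao and Zhang [19, Theorem 1] prove the following. For an average of convex $L$-smooth functions plus a $\lambda$-strongly convex regularizer, a Prox-SVRG stage with independent uniform samples and step size $\eta<1/(4L)$ multiplies the expected gap by at most

$$\frac1{\lambda\eta(1-4L\eta)t}+\frac{4L\eta(t+1)}{(1-4L\eta)t},$$

provided this number is below one. For our inner problems, $\eta=1/(40L)$ and $\lambda t\ge160L$. The factor is thus at most $\frac5{18}+\frac29=\frac12$.

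Take step $k$ of the exact middle computation, with centre $y'$, solution $u'$ and current radius $D'$. Let $\hat u'$ be the inner solver's output on this subproblem. The subproblem is determined by $y$, $\pi$, the batches and earlier shifts. Given these and $\mathcal E_k$, the entries of its list are independent and uniform on its batch, by Lemma 6.2.

By (3), the gap after the initial proximal gradient step is at most $\frac L2\|y'-u'\|^2$. Strong convexity, $L/\lambda\le n$ and Lemma 6.1 now give

$$\mathbb E\big[\|\hat u'-u'\|^2\mathbf 1_{\mathcal E_k}\big]\le n2^{-\Lambda}\,\mathbb E\|y'-u'\|^2\le9nD'^22^{-\Lambda}.\tag{14}$$

**Agreement with the exact run.** Call the outer step *bad* if any of the following occurs:

- Placement fails;
- for some $k$, the event $\mathcal E_k$ holds and $\hat u'$ and $u'$ round differently;
- $\bar u$ and $u$ round differently.

Each grid shift is independent of the two points compared. By (4), (13), (14) and the choice of $\zeta$, each rounding event has probability at most $5dnT^{3/2}2^{-\Lambda/2}$. Here $T\le T_1$ at the middle level and $T=s_0+S$ at the outer level.

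Use Lemma 6.2(i) and $T_1\le71n\Lambda^5$. The probability that any outer step is bad is at most $(dnS\Lambda)^Ce^{-\Lambda/4}$ for an absolute constant $C$. This is at most $\delta$ when $C_0$ is large enough. The union bound needs no independence between outer steps, so they can share one partition.

Let $\mathcal G$ be the event that no step is bad. On $\mathcal G$, suppose the algorithm reaches an outer step in the same state as the exact outer run. Induction over the middle steps shows that it reproduces the exact middle iterates and returns $\bar u$. This rounds to the exact next outer iterate. The two outer runs therefore coincide on $\mathcal G$. Since gaps are nonnegative, Lemma 6.1 gives (10).

**Strong convexity.** With the stated $S$, an exact outer run of radius $D'$ has expected gap at most $\mu D'^2/4$. Its mean squared distance to $x^*$ is then at most $D'^2/2$. The concatenation of $r$ exact runs thus has valid radii and expected gap at most $2^{-r}\mu D^2$. It is independent of the partition, and the same union bound proves (12). ∎

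**Corollary 6.4.** *In both the convex and the strongly convex case, Dist-AcBP finds an $\varepsilon$-optimal point with probability at least $2/3$ using $\tilde O(n+\sqrt{n\kappa})$ oracle calls and*

$$\tilde O\Big(\sqrt{\frac\kappa b}+\frac{n+\sqrt{n\kappa}}{pb}\Big)\quad\text{rounds}.\tag{15}$$

*Under Assumption 4, its running time is at most $3K$ times its number of rounds. For $\tau\le n$, this is*

$$\tilde O\Big(\frac{n+\sqrt{n\kappa}+\sqrt{p\tau\kappa}}p\Big).\tag{16}$$

*Proof.* Choose $\nu=\min\{n,\lceil\kappa\rceil\}$ and $\delta=1/6$. After $\tilde O(1+\sqrt{\kappa/n})$ epochs, the right side of (10) or (12) is at most $\varepsilon/6$. Markov's inequality gives the success probability, and (11) gives (15). A round consists of two message delays and at most $K$ calls per worker. Finally, $b=K=\tau/p$ when $\tau\le n$. ∎

**Remark 6.5.** To obtain an unconditional expectation as in (2), take $\delta=1/(2\nu S^2)$ and return the better of $\hat x$ and $\mathrm{PG}(x^0)$. By (3) and (10), the expected gap is at most $601LD^2/(\nu S^2)$.

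## 7 Lower Bound

We now allow arbitrary query points and unlimited local computation. The workers may also pool all oracle answers after each round.

**Theorem 7.1.** *Let $\kappa\ge4$ and $d\ge(2n\kappa)^C\ln(2K)$, where $C$ is a sufficiently large absolute constant. Suppose a randomized algorithm uses at most $R$ rounds and $Q$ oracle calls. Suppose it returns a point with gap at most $LD^2/\kappa$, with probability at least $2/3$, on every instance of Assumptions 1–3 with $h=0$, $\mu=L/\kappa$ and $\|x^*\|\le D$. Then*

$$R=\Omega\Big(\frac{\sqrt{\kappa/b}}{\log(2p)}+\frac{n+\sqrt{n\kappa}}{pb}\Big),\qquad Q=\Omega(n+\sqrt{n\kappa}).$$

These instances cover both meanings of $\kappa$. The bound on $Q$ is essentially that of [18], and we include it because it follows from the same construction. For $b=m$, a round lower bound for a restricted class of methods appears in [11]. We combine the hidden chains of [11, 18], the soft projection of [4], and a progress argument in the style of [17].

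*Proof.* **The bound $Q\ge n$.** Let

$$f_i(x)=\tfrac L2\|x\|^2-\big(sLD+\sigma(G_i-\bar G)\big)x_1,$$

where $s$ is a random sign, the $G_i$ are independent standard Gaussians, and $\bar G$ is their average. Then $x^*=sDe_1$, and a successful output identifies $s$.

Fewer than $n$ calls reveal at most $n-1$ coefficients. By exchangeability, adaptive selection gives no more information than observing the first $n-1$. Their covariance is $\sigma^2$ times a fixed nonsingular matrix, so the total variation distance between the two signs tends to zero as $\sigma\to\infty$. Hence $Q\ge n$ and $R\ge1$.

For either remaining claim, we may assume $R\le n+\sqrt{n\kappa}$. Otherwise the claim already holds, since rounds without calls can be deleted.

**The chain.** Fix $q\in(0,1]$ with $qn$ an integer, and set

$$J=\Big\lfloor\tfrac18\sqrt{q\kappa/7}\Big\rfloor,\qquad N=8J,\qquad\mu_0=\frac q{N^2},\qquad\Gamma=\frac{3\sqrt N}{\mu_0}.$$

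Assume $J\ge1$. When $J=0$, the bounds derived below follow from $R\ge1$ and $Q\ge n$.

Draw a uniform orthonormal family $v_1,\dots,v_N$ and independent uniform $qn$-subsets $H_1,\dots,H_N$ of $[n]$. Put

$$\Pi(x)=\frac x{\sqrt{1+\|x\|^2/\Gamma^2}},\qquad\alpha_0=1,\qquad\alpha_j(x)=\langle v_j,\Pi(x)\rangle.$$

Let $\ell$ vanish on $(-\infty,1/N]$, with $\ell'(s)=\min\{1,s-1/N\}$ for $s>1/N$. Define

$$f_i(x)=\sum_{j:\,i\in H_j}\ell\big(\alpha_{j-1}(x)-\alpha_j(x)\big)+\mu_0\|x\|^2.$$

We call the $j$-th summand *link $j$*.

As a function of $\Pi(x)$, the sum is convex and $4$-smooth, with gradient norm at most $\sqrt N$. The first and second derivatives of $\Pi$ have norms at most $1$ and $3/\Gamma$. To check this for $\Gamma=1$, write $\Pi=\nabla g$ with $g=\sqrt{1+\|x\|^2}$, and differentiate $g^2$ three times. By the chain rule, the curvature of the sum along any line lies in $[-\mu_0,4+\mu_0]$. Thus $f_i$ is $\mu_0$-strongly convex and $7$-smooth.

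All links vanish at $\Pi^{-1}\big(\sum_j(1-j/N)v_j\big)$, whose squared norm is at most $N/2$. Therefore $F(x^*)\le q/(2N)$ and $\|x^*\|^2\le N$.

If $|\alpha_J(x)|\le1/(2N)$, the first $J$ differences have average at least $1/N+3/(4J)$. Jensen's inequality gives $F(x)\ge9q/(32J)$, and so

$$F(x)-F(x^*)>q/N=\mu_0N.\tag{17}$$

Replacing $f_i$ by $\frac{LD^2}{7N}f_i(\sqrt Nx/D)$ gives an admissible instance, since $\mu_0/7\ge1/\kappa$. The gap in (17) then exceeds $LD^2/\kappa$. We continue in the unscaled coordinates.

**A truncated oracle.** Give each worker a level, initially zero. A query to $i$ at level $k<N$ raises that worker's level to $k+1$ exactly when $i\in H_{k+1}$. Answer it using only the links up to the resulting level. After each round, raise all levels to their maximum. Run the algorithm against this oracle with the same budgets, and regard its output as a last query point at the final level.

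Call a point queried at level $k$ *regular* if $|\alpha_j|\le1/(2N)$ there for all $j>k$. At a regular point, links $j\ge k+2$ have zero value and gradient. The truncated answer is then the true answer.

Fix $j$ and a query position. If the query is made at a level below $j$, it equals the corresponding query in the experiment with links $j,\dots,N$ deleted. Given $v_1,\dots,v_{j-1}$, that experiment is independent of $v_j$. Since $\|\Pi\|\le\Gamma$, concentration on the sphere bounds the probability of a violation for this pair by

$$2\exp\Big(-\frac{d-N}{8N^2\Gamma^2}\Big).$$

There are at most $N(pKR+1)$ pairs. For the stated $d$, all points are regular with probability at least $3/4$. In that event, the true and truncated executions agree. By (17), the assumed success probability forces

$$\mathbb P(\text{final level}\ge J)\ge\tfrac23-\tfrac14>\tfrac13.\tag{18}$$

**Progress within a round.** Choose $qn=\lfloor n/(2b)\rfloor$, so that $1/(4b)\le q\le1/(2b)$. If a round starts at level $k$, the sets $H_{k+2},H_{k+3},\dots$ are independent of the history.

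Suppose a worker reaches level $j-1\ge k+1$ during this round. The indices it would query from then on, if none belonged to $H_j$, are independent of $H_j$. At most $b$ of them are distinct. It therefore reaches level $j$ with conditional probability at most $qb\le1/2$.

Thus a worker gains at least $e+1$ levels with probability at most $2^{-e}$, for every integer $e\ge0$. The expected increase of the maximum level is at most

$$\sum_{e\ge0}\min\{1,p2^{-e}\}\le3+\log_2p.$$

By (18), $R(3+\log_2p)\ge J/3$. This gives $R=\Omega(\sqrt{\kappa/b}/\log(2p))$.

**Total progress.** Now choose $q=1/n$. Order the calls by round, and within each round by worker. Let $Q_j$ count the calls made at level $j-1$ up to and including the first that reaches level $j$. Set $Q_j=\infty$ if there is none.

Before that call is answered, the execution agrees with the one in which $H_j$ is empty. Hence $\mathbb P(Q_j\le n/8)\le1/8$. If level $J$ is reached within $nJ/16$ calls, at least half of $Q_1,\dots,Q_J$ are at most $n/8$. Markov's inequality bounds the probability of this by $1/4$. By (18), $Q>nJ/16=\Omega(\sqrt{n\kappa})$.

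Finally, $R$ rounds contain at most $pKR$ calls, which gives the second term of the round bound when $K\le m$. When $K>m$, that term equals $1+\sqrt{\kappa/n}$. It then follows from the first term and $R\ge1$. ∎

**Corollary 7.2.** *In the dimensions of Theorem 7.1, the running time in Corollary 6.4 is optimal up to logarithmic factors among all randomized algorithms, including asynchronous ones.*

*Proof.* Let every call take exactly one time unit and every message exactly $K$. In a window of length $K$, a worker starts at most $K$ calls and receives no information produced by another worker in that window. An algorithm running for time $\mathcal T$ is therefore simulated in $\lceil\mathcal T/K\rceil$ rounds. Also $\mathcal T\ge K$, because the master must receive a message. Apply Theorem 7.1. ∎

**Remark 7.3 (Arbitrary partitions).** Assumption 3 cannot simply be dropped. For even $p$, give the odd links to one half of the workers and the even links to the other half. Then $q=1/2$ and the level rises by at most one per round. So $\Omega(\sqrt\kappa)$ rounds are needed, as in [3].

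For any partition into equal shards, Dist-AcBP remains valid if $\sqrt{\nu/b}$ is replaced by $\sqrt\nu$ in (6) and (11). In that case $a=0$, so the cells $P_l$ are uniform and independent of the batches. Consequently $\pi$ is independent of the batches, which is all that the proof then needs from Lemma 6.2(ii). This recovers the mini-batch row of the table.

## 8 Conclusion

For composite convex finite sums on a random partition, one method attains the optimal work, number of rounds and running time, up to logarithmic factors. For $\tau\le n$, delay adds $\sqrt{p\tau\kappa}$ to the total processor time. When $\kappa\ge n$, the limit of linear speedup is therefore $\tau\approx n/p$.

The method needs bounds on $L$, $D$ and the delay, as well as $\mu$ for the linear rate. Its logarithmic factors are large and include $\log d$, so we make no claim about practical performance. We have not determined the sharp logarithmic factors.

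## 9 Proof of Lemma 6.1

We first analyze one batch subproblem. Its solution is biased because it depends on the batch. The weight $\rho$ on the snapshot cancels this bias.

**Lemma 9.1.** *Fix $y,w\in\mathbb R^d$ and $v,w'\in\operatorname{dom}h$. Let $0<\rho<1$ and $\lambda B\ge12L/\rho$. For a uniform $B$-subset $I$, define*

$$\phi_I(x)=f_I(x)+\langle\nabla f(w)-\nabla f_I(w),x\rangle+h(x),$$

*and let $u$ minimize $\phi_I+\frac\lambda2\|\cdot-y\|^2$. With $c=(1-\rho)v+\rho w'$,*

$$\mathbb EF(u)\le(1-\rho)F(v)+\rho F(w')+\lambda\mathbb E\langle u-y,c-u\rangle+\frac{\rho L}2\|w-w'\|^2.$$

*Proof.* Put $\mathcal D(x)=f_I(x)-f_I(u)-\langle\nabla f_I(u),x-u\rangle\ge0$. Optimality of $u$ and convexity of $h$ give

$$\phi_I(u)+\mathcal D(x)\le\phi_I(x)+\lambda\langle u-y,x-u\rangle.$$

Apply this at $v$ and $w'$, with weights $1-\rho$ and $\rho$. Since $\mathbb E\phi_I(x)=F(x)$ for fixed $x$,

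$$\mathbb E\phi_I(u)+\rho\,\mathbb E\mathcal D(w')\le(1-\rho)F(v)+\rho F(w')+\lambda\mathbb E\langle u-y,c-u\rangle.\tag{19}$$

If $B=n$, then $\phi_I=F$ and we are done.

Otherwise, let $\psi_i=f_i-\langle\nabla f_i(w),\cdot\rangle$. Draw $i\in I$ and $i'\notin I$ uniformly. Let $I'$ be obtained by exchanging them, and let $u'$ be the corresponding minimizer. The triples $(I,i,i')$ and $(I',i',i)$ have the same law. Therefore

$$\mathbb E[F(u)-\phi_I(u)]=\Big(1-\frac Bn\Big)\mathbb E[\psi_{i'}(u)-\psi_i(u)]=\Big(1-\frac Bn\Big)\mathbb E[\psi_i(u')-\psi_i(u)].$$

The two subproblem objectives are $\Psi+\psi_i/B$ and $\Psi+\psi_{i'}/B$, for a common $\lambda$-strongly convex function $\Psi$. Put $g=\|\nabla\psi_i(u)\|$ and $g'=\|\nabla\psi_{i'}(u')\|$. Strong monotonicity of $\partial\Psi$ gives

$$\|u-u'\|\le\frac{g+g'}{\lambda B}.$$

By symmetry, $\mathbb Eg^2=\mathbb Eg'^2=:V$. Smoothness of $\psi_i$ and $\lambda B\ge2L$ imply

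$$\mathbb E[F(u)-\phi_I(u)]\le\mathbb E\Big[g\|u-u'\|+\frac L2\|u-u'\|^2\Big]\le\frac{2V}{\lambda B}+\frac{2LV}{(\lambda B)^2}\le\frac{3V}{\lambda B}.$$

Every convex $L$-smooth component satisfies

$$\|\nabla f_i(u)-\nabla f_i(w')\|^2\le2L\big(f_i(w')-f_i(u)-\langle\nabla f_i(u),w'-u\rangle\big).$$

Averaging over $i\in I$ yields $V\le4L\,\mathbb E\mathcal D(w')+2L^2\|w-w'\|^2$. Hence

$$\mathbb E[F(u)-\phi_I(u)]\le\rho\,\mathbb E\mathcal D(w')+\frac{\rho L}2\|w-w'\|^2.$$

Adding this to (19) proves the lemma. ∎

*Proof of Lemma 6.1.* Define $\tilde u$ in the same way as $\tilde x$, using the unrounded points $u_k$. Initially $\tilde u=\tilde x$, and each epoch starts with $u_0=\tilde u$. These points lie in $\operatorname{dom}h$, and

$$\|\tilde x-\tilde u\|\le\zeta,\qquad\|x_k-u_k\|\le\zeta.$$

**One step.** Fix epoch $s$ and abbreviate $\beta=\beta_s$, $\lambda=\lambda_s$. Put

$$\Delta_k=\mathbb E[F(u_k)-F(x^*)],\qquad Z_k=\mathbb E\|z_k-x^*\|^2.$$

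Let $\tilde\Delta_s$ be the expected gap of $\tilde u$ after epoch $s$. Thus $\Delta_0=\tilde\Delta_{s-1}$.

We have $\beta+\rho\le1/M$ and $\lambda B\ge24LM=12L/\rho$. Conditionally on the past, apply Lemma 9.1 with

$$y=y_k,\quad w=\tilde x,\quad w'=\tilde u,\quad v=\frac{\beta x^*+(1-\beta-\rho)u_k}{1-\rho}.$$

Let $\hat c=\beta x^*+\rho\tilde x+(1-\beta-\rho)x_k$. Then $\|c-\hat c\|\le\zeta$, and

$$y_k-\hat c=\beta(z_k-x^*),\qquad x_{k+1}-\hat c=\beta(z_{k+1}-x^*).$$

The three-point identity and Young's inequality give

$$2\langle u_{k+1}-y_k,c-u_{k+1}\rangle\le\|y_k-\hat c\|^2-\|u_{k+1}-\hat c\|^2+\zeta^2.$$

Unbiased rounding gives $\mathbb E\|x_{k+1}-\hat c\|^2\le\mathbb E\|u_{k+1}-\hat c\|^2+\zeta^2$. Since $L\le n\lambda/24$ and $\beta\ge1/(3T)$, the rounding errors sum to at most

$$\lambda\zeta^2+\frac{\rho L}2\zeta^2\le n\lambda\zeta^2\le\frac{\lambda\beta^2D^2}T.$$

Using convexity to bound $F(v)$, we obtain

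$$\Delta_{k+1}\le\rho\tilde\Delta_{s-1}+(1-\beta-\rho)\Delta_k+\lambda\beta^2\Big(\frac{Z_k-Z_{k+1}}2+\frac{D^2}T\Big).\tag{20}$$

**One epoch.** Sum (20) over $0\le k<j$, where $1\le j\le M$. The coefficient of $\tilde\Delta_{s-1}$ is $1-\beta+\rho(j-1)\le W_s-\beta M$. Thus

$$\Delta_j+(\beta+\rho)\sum_{k=1}^{j-1}\Delta_k\le(W_s-\beta M)\tilde\Delta_{s-1}+\lambda\beta^2\Big(\frac{Z_0-Z_j}2+\frac{jD^2}T\Big).\tag{21}$$

For $j=M$, convexity shows that the left side is at least $W_s\tilde\Delta_s$.

Define $A_s=W_s/(\lambda_s\beta_s^2)$ for $s\ge-s_0$. Since $1\le W_s\le2$,

$$\frac{W_s-\beta_sM}{\lambda_s\beta_s^2}\le A_s\Big(1-\frac{\beta_sM}2\Big)\le A_{s-1}.\tag{22}$$

For $s\le0$, the last inequality holds because $\beta_sM=1/2$ and $A_{s-1}=\frac34A_s$. For $s\ge1$, it follows from $W_s\le W_{s-1}$ and $(s+6)(s+8)\le(s+7)^2$.

Let $\Phi_s=A_s\tilde\Delta_s+\frac12\mathbb E\|z-x^*\|^2$, evaluated after epoch $s$, with $s=-s_0$ denoting the initial state. Equations (21) and (22) give

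$$\Phi_s\le\Phi_{s-1}+MD^2/T.$$

**Telescoping.** The choice of $s_0$ ensures that

$$A_{-s_0}\le\frac{\nu}{3L(4/3)^{s_0}}\le\frac1L.$$

By (3), $\Phi_{-s_0}\le D^2/2$. There are $T$ steps in total, so $\Phi_S\le3D^2/2$. As $A_S\ge\nu S^2/(384L)$, we obtain

$$\tilde\Delta_S\le\frac{576LD^2}{\nu S^2}.$$

Applying (3) with $x=\tilde x$ and $v=\tilde u$ shows that the final proximal gradient step adds at most $L\zeta^2/2\le LD^2/(\nu S^2)$. This proves the first claim.

For the second claim, discard the nonnegative left side of (21) and use (22) and the recursion for $\Phi_s$. This gives $Z_j\le3D^2$ at every step. Finally,

$$\|y_k-u_{k+1}\|\le\beta\|z_{k+1}-z_k\|+\zeta,$$

where $\beta\le1/2$ and $\zeta\le D$. The root mean square of the left side is therefore at most $(\sqrt3+1)D\le3D$. ∎
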